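# Certifying Linear-Gaussian Diffusion Coordinates via Four-Point Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-map Kalman filters replace the eigenfunctions of a hidden Langevin diffusion by independent Ornstein–Uhlenbeck processes. We ask whether the observations alone can show that this replacement is correct. For any stationary reversible Markov process in continuous time, we prove that an observable whose samples are jointly Gaussian four at a time is a Gaussian process. Moreover, its hidden eigenfunction components are independent Ornstein–Uhlenbeck processes. The result is stable under weak limits, uniformly in the latent dimension and the potential. Three samples at a time do not suffice, and we determine exactly which linear models can be imitated to that order. For reversible chains in discrete time, no finite number suffices. As an application, we obtain a necessary and sufficient condition for the asymptotic validity of the linear-Gaussian reduction in diffusion coordinates.

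## 1 Introduction

Data-driven methods for nonlinear stochastic systems often look for coordinates in which the dynamics are simple. Baker, Capponi and Sidaoui (2025), building on Shnitzer, Talmon and Slotine (2020), use the eigenfunctions of a hidden diffusion as dynamic factors and propagate them with a Kalman filter.

Their model consists of a latent state in $\mathbb R^d$ and an observation in $\mathbb R^m$:
$$
d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dW_t,\qquad Z_t=H(\theta_t). \tag{1.1}
$$
None of $d$, $U$ and $H$ is known. The *diffusion coordinates* $\varphi_1,\dots,\varphi_\ell$ are the leading nonconstant orthonormal eigenfunctions of $\mathscr L=\Delta-\nabla U\cdot\nabla$, with eigenvalues $-\lambda_k$. Each $\varphi_k(\theta_t)$ has a linear drift and a state-dependent volatility. Freezing the volatilities leads to the linear model
$$
d\xi_t=-\Lambda\xi_t\,dt+\sqrt{2\Lambda}\,dB_t,\qquad Z_t=\mathbf H\xi_t+\eta_t, \tag{1.2}
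$$
where $\Lambda=\operatorname{diag}(\lambda_k)$, the components of $\xi$ are independent stationary Ornstein–Uhlenbeck (OU) processes, and $\eta$ is a Gaussian remainder.

The existing justifications of (1.2) involve the fluctuations of $|\nabla\varphi_k|$, a hidden quantity. We ask a different question: *if the observations look Gaussian through a few samples at a time, must the hidden coordinates really follow (1.2)?* The answer is not evident even when the whole process $Z$ is Gaussian. The observation may be scalar and the factors infinitely many, and the factors need not be functions of the observed path.

Take the sampling step to be one. We call $Z$ *$k$-point Gaussian* if $(Z_{t_1},\dots,Z_{t_k})$ is a Gaussian vector for all integers $t_1,\dots,t_k$. Our contributions are as follows.

1. **Four points suffice** (Theorem 4.5). Let $\theta$ be any stationary reversible Markov process in continuous time. If $Z$ is four-point Gaussian, then $Z$ and all its hidden spectral components form a Gaussian process.
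2. **The criterion is robust** (Theorem 4.7). The implication holds asymptotically along any sequence of models with bounded observation variance. No control of the dimension, the potential or the spectral gap is needed.
3. **Four is optimal** (Theorems 5.1 and 5.2). A linear-Gaussian model is either determined by its two-point laws or not determined by its three-point laws, according to an explicit resonance condition. For one fixed Langevin model, Gaussian increments already suffice (Theorem 4.6). That weaker criterion is not robust: four points are needed even for sequences of Langevin diffusions in $\mathbb R^3$.

### 1.1 Reflection at the Hidden State

Given $\theta_0$, the past and the future of a reversible process are independent copies of each other. A difference such as $Z_t-Z_{-t}$ is therefore a mixture of symmetrized laws, each of which has a nonnegative Fourier transform. By Hardy's uncertainty principle, a Gaussian law has no nontrivial representation of this kind. Cramér's theorem then shows that $Z_t$ is conditionally Gaussian given $\theta_0$, with constant variance.

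Two future times and their two mirror images show that all conditional covariances are constant. This accounts for the number four. Since time can be subdivided, a central limit argument then upgrades these pairwise statements to joint Gaussianity.

### 1.2 Applications

Under a spectral separation and an observability condition, Theorem 6.1 shows that (1.2) is asymptotically correct if and only if the four-point laws of the data are asymptotically Gaussian. These laws can be examined without estimating $d$, $U$ or any gradient.

Section 2 discusses earlier work, and Section 3 sets up the notation. Section 4 proves the rigidity and robustness results, and Section 5 shows that they are sharp. Section 6 gives the application, and Section 7 concludes. The appendix contains an approximation argument used in Section 5.

## 2 Related Literature

The approximate linearity of diffusion coordinates goes back to Coifman et al. (2008). Shnitzer et al. (2020) treat $|\nabla\varphi_k|$ as constant, and Baker et al. (2025) study the resulting error by a coupling (see Remark 6.2). Meckes (2009) proves that an eigenfunction is nearly Gaussian when its squared gradient is nearly constant. Affine eigenfunctions split off Gaussian factors, a mechanism familiar from rigidity results for the spectral gap (see, for instance, Courtade and Fathi, 2024). All these results start from hypotheses on the eigenfunctions. Ours starts from the law of the observations and concludes about the law of the hidden factor process.

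The fourth moment theorems of Nualart and Peccati (2005) and Ledoux (2012) also deduce Gaussianity from fourth-order information. They concern a single random variable and require a chaos structure. We assume no such structure, and we use four-time *laws* rather than fourth moments. Characterizations by conditional moments are treated in Bryc (1995). There the constancy of conditional variances is an assumption, whereas we derive it. A more distant relative is the Jost–Schroer theorem on free fields, which relies on relativistic covariance (Streater and Wightman, 1964).

Stochastic realization theory describes the Gaussian state spaces that can produce a given Gaussian output (Lindquist and Picci, 2015), and Klein (1977) describes the reflection-positive Gaussian processes. Theorem 4.5 shows that every reversible realization, however nonlinear, contains the linear one. Without such structure, marginals of fixed order say little: for every $k$, Föllmer, Wu and Yor (2000) construct non-Brownian processes with the $k$-point laws of Brownian motion. To our knowledge, no criterion of finite order was known for reversible hidden Markov models.

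Two known ideas enter our proofs. First, the Gaussian is extremal among nonnegative positive definite functions, as a consequence of Hardy's theorem (Jaming, Matolcsi and Révész, 2009, Proposition 4.1). Lemma 4.1 is a probabilistic form of this fact. Second, arbitrary finite networks can be realized in dimension three (Colin de Verdière, 1987; Camar-Eddine and Seppecher, 2002), and Dirichlet forms can be approximated by networks (Hinz and Teplyaev, 2015). The appendix proves the version we need.

## 3 Preliminaries

Gaussian laws are allowed to be degenerate. The following notation is used throughout.

| Notation | Description |
|---|---|
| $\mu$, $P_t$, $\mathcal F_t$ | Invariant law, semigroup and natural filtration of $\theta$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Hermitian inner product and norm of $L^2(\mu)$ |
| $v_t(f)$ | Mean forecast variance $\lVert f\rVert^2-\lVert P_tf\rVert^2$ |
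| $\mathcal V$ | Factor space of the observations |
| $\mathcal G$ | Functions with Gaussian forecasts of constant variance |

### 3.1 Hidden Markov Setting

The time set $\mathbb T$ is usually $\mathbb R$. The proof of Theorem 4.7 needs a countable time set, so we allow $\mathbb T$ to be any $\mathbb Q$-linear subspace of $\mathbb R$ containing $1$. All times are understood to lie in $\mathbb T$.

**Assumption 1 (Reversibility).** The process $(\theta_t)_{t\in\mathbb T}$ is stationary with marginal law $\mu$. There are self-adjoint operators $P_t$ on $L^2(\mu)$ such that $\mathbb E[f(\theta_{s+t})\mid\mathcal F_s]=P_tf(\theta_s)$ for all $t\ge0$.

**Assumption 2 (Observations).** We have $Z_t=H(\theta_t)$, where the components $H^1,\dots,H^m$ are real, centered and in $L^2(\mu)$.

A pair $(\theta,H)$ satisfying Assumptions 1 and 2 is a *reversible model*. The state space is arbitrary, and neither ergodicity nor path regularity is required. A *Langevin model* also satisfies the conditions of Baker et al. (2025):

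**Assumption 3 (Langevin Dynamics).** We have $\mathbb T=\mathbb R$, and $\theta$ solves (1.1) with $U,H\in C^2$ and $\mu\propto e^{-U}$. The function $\frac12|\nabla U|^2-\Delta U$ tends to infinity at infinity, and $\mu$ satisfies a Poincaré inequality.

Assumption 1 has three consequences that we use repeatedly.

* **(R1)** Given $\theta_0$, the processes $(\theta_t)_{t\ge0}$ and $(\theta_{-t})_{t\ge0}$ are independent and have the same law.
* **(R2)** The spectrum of $P_1$ lies in $[0,1]$, and $P_t=P_1^t$ for $t>0$. Hence $P_t$ is norm continuous in $t>0$, and it is a norm limit of polynomials in $P_1$ without constant term.
* **(R3)** For complex $g\in L^2(\mu)$, the function $t\mapsto\langle g,P_tg\rangle$, $t>0$, extends to a bounded holomorphic function on $\{\operatorname{Re}t>0\}$.

Property (R1) combines the Markov property with time reversal. For (R2), note that $P_t=P_{t/2}^2\ge0$. Uniqueness of positive roots gives the identity for rational $t$, and monotonicity of $t\mapsto P_t$ extends it to all $t$. Property (R3) follows from (R2) and the spectral theorem.

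### 3.2 Factors and Gaussian Forecasts

The *factor space* $\mathcal V$ is the closed real linear span of the functions $P_jH^i$, with $j=0,1,2,\dots$ and $1\le i\le m$. It is invariant under every bounded real Borel function of $P_1$. In a Langevin model, it is the closed span of the projections of the $H^i$ onto the eigenspaces of $\mathscr L$. It is thus spanned by the diffusion coordinates on which the observations load.

**Definition 3.1.** A real function $f\in L^2(\mu)$ belongs to $\mathcal G$ if
$$
P_te^{\mathrm iaf}=\exp\big(\mathrm iaP_tf-\tfrac12a^2v_t(f)\big)\qquad\text{for all }a\in\mathbb R,\ t>0. \tag{3.1}
$$
Equivalently, $f(\theta_t)-P_tf(\theta_0)$ is Gaussian and independent of $\mathcal F_0$ for every $t>0$.

The set $\mathcal G$ is closed in $L^2(\mu)$ and stable under scalar multiplication. It is also stable under each $P_s$: apply $P_t$ to (3.1) at time $s$, and use $v_{s+t}(f)-v_s(f)=v_t(P_sf)$. It need not be stable under addition, as the construction in Theorem 5.1(b) shows.

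**Definition 3.2.** Let $\mathbf H\in\mathbb R^{m\times\ell}$, and let $\Lambda$ be diagonal with positive diagonal entries. The pair $(\mathbf H,\Lambda)$ is *observable* if the vectors $e^{-\Lambda j}\mathbf H^\top b$, with $j=0,1,\dots$ and $b\in\mathbb R^m$, span $\mathbb R^\ell$. Equivalently, for each rate, the columns of $\mathbf H$ with that rate are linearly independent. The pair is *resonant* if there is a symmetric matrix $S\ne0$ such that
$$
\mathbf He^{-\Lambda t}Se^{-\Lambda t}\mathbf H^\top=0\qquad\text{for all }t\ge0. \tag{3.2}
$$

**Example 3.3 (Scalar Observations).** If $m=1$, an observable pair is resonant exactly when $\lambda_a+\lambda_b=\lambda_c+\lambda_e$ for two different unordered pairs of indices, with repetitions allowed. For instance, (3.2) holds for
$$
\mathbf H=(1,1,1),\qquad\Lambda=\operatorname{diag}(3,4,5),\qquad S=\begin{pmatrix}0&0&1\\0&-2&0\\1&0&0\end{pmatrix}.
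$$

## 4 Rigidity and Robustness of Gaussian Observations

We use two classical theorems, with the convention $\hat g(a)=\int e^{\mathrm iax}g(x)\,dx$.

* **Hardy (1933).** If $\sigma>0$, $|g(x)|\le Ce^{-x^2/(4\sigma^2)}$ almost everywhere, and $|\hat g(a)|\le Ce^{-\sigma^2a^2}$ for all $a$, then $g$ is a multiple of $e^{-x^2/(4\sigma^2)}$.
* **Cramér (1936).** If the convolution of two probability measures on $\mathbb R$ is Gaussian, then both are Gaussian.

### 4.1 From Increments to Forecasts

**Lemma 4.1.** *Let $A$ and $A'$ be real random variables that are conditionally independent and identically distributed given a $\sigma$-field $\mathcal B$. If $A-A'\sim\mathcal N(0,2\sigma^2)$, then the conditional law of $A$ given $\mathcal B$ is almost surely Gaussian with variance $\sigma^2$.*

*Proof.* Let $\phi$ be the characteristic function of the conditional law of $A$. We claim that almost surely
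$$
|\phi(a)|^2=e^{-\sigma^2a^2}\qquad\text{for all }a\in\mathbb R. \tag{4.1}
$$
By continuity it suffices to treat one $a$ at a time. We know that $\mathbb E|\phi(a)|^2=e^{-\sigma^2a^2}$, which proves the claim when $\sigma=0$.

Let $\sigma>0$ and $B\in\mathcal B$. The measure $\mathbb P(\{A-A'\in\cdot\}\cap B)$ is dominated by $\mathcal N(0,2\sigma^2)$. It therefore has a density $g_B$ with $0\le g_B(x)\le Ce^{-x^2/(4\sigma^2)}$. Moreover,
$$
0\le\hat g_B(a)=\mathbb E\big[\mathbf 1_B|\phi(a)|^2\big]\le e^{-\sigma^2a^2}.
$$
Hardy's theorem gives $\hat g_B(a)=\mathbb P(B)e^{-\sigma^2a^2}$. Since $B$ is arbitrary, (4.1) follows.

By (4.1), the convolution of the conditional law with its reflection is $\mathcal N(0,2\sigma^2)$. Cramér's theorem completes the proof. ∎

**Lemma 4.2.** *Let $f\in L^2(\mu)$ be real. If $f(\theta_j)-f(\theta_{-j})$ is Gaussian for every integer $j\ge1$, then $f\in\mathcal G$.*

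*Proof.* The variable $D_t=f(\theta_t)-f(\theta_{-t})$ is centered with variance $2v_t(f)$, where $v_t(f)=\|f\|^2-\langle f,P_{2t}f\rangle$. Fix $a\in\mathbb R$. By (R3), the function
$$
t\mapsto\mathbb Ee^{\mathrm iaD_t}-e^{-a^2v_t(f)}=\langle e^{\mathrm iaf},P_{2t}e^{\mathrm iaf}\rangle-e^{-a^2v_t(f)}
$$
extends to a bounded holomorphic function on the right half-plane. It vanishes at the positive integers.

The zeros $z_n$ of a nonzero bounded holomorphic function on this half-plane satisfy the Blaschke condition $\sum\operatorname{Re}z_n/(1+|z_n|^2)<\infty$. The positive integers violate it, so the function vanishes identically. Thus $D_t$ is Gaussian for every $t>0$. By (R1), Lemma 4.1 applies with $\mathcal B=\sigma(\theta_0)$ and gives (3.1). ∎

### 4.2 The Four-Point Theorem

Only symmetric configurations of four times are needed. Consider the condition
$$
(Z_j-Z_{-j},\,Z_k-Z_{-k})\ \text{ is Gaussian for all integers }1\le j\le k. \tag{4.2}
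$$

**Lemma 4.3.** *If (4.2) holds, then $P_r(a\cdot H)+P_s(b\cdot H)\in\mathcal G$ for all $a,b\in\mathbb R^m$ and all integers $r,s\ge0$.*

*Proof.* Since $\mathcal G$ is stable under the semigroup, we may assume $r=0$. Lemma 4.2 shows that $g=b\cdot H$ lies in $\mathcal G$. Put $f=a\cdot H+P_sg$. For an integer $j\ge1$, set
$$
N_\pm=g(\theta_{\pm(j+s)})-P_sg(\theta_{\pm j}).
$$
By the Markov property and reversibility, $N_+$ and $N_-$ are independent Gaussian variables, and they are jointly independent of $(\theta_{-j},\theta_j)$. Now
$$
a\cdot(Z_j-Z_{-j})+b\cdot(Z_{j+s}-Z_{-j-s})=f(\theta_j)-f(\theta_{-j})+N_+-N_-.
$$
The left side is Gaussian. Dividing characteristic functions shows that $f(\theta_j)-f(\theta_{-j})$ is Gaussian. Lemma 4.2 gives $f\in\mathcal G$. ∎

The next lemma passes from pairs to arbitrary sums. It is Lindeberg's argument, and it relies on the divisibility of time.

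**Lemma 4.4.** *Let $f_1,\dots,f_n\in\mathcal G$ satisfy $P_tf_i\to f_i$ as $t\downarrow0$. Suppose that*
$$
\operatorname{Cov}\big(P_sf_i(\theta_t),P_sf_j(\theta_t)\mid\theta_0\big)
$$
*is almost surely constant for all $i,j$, all $s\ge0$ and all $t>0$. Then the linear span of the $f_i$ is contained in $\mathcal G$.*

*Proof.* Let $f=\sum c_if_i$, fix $t>0$, and put $t_k=kt/N$. Define
$$
D_k^i=P_{t-t_k}f_i(\theta_{t_k})-P_{t-t_{k-1}}f_i(\theta_{t_{k-1}}),\qquad D_k=\sum_ic_iD_k^i.
$$
Given $\mathcal F_{t_{k-1}}$, the variable $D_k^i$ is centered Gaussian with variance
$$
\sigma_{k,i}^2=\|P_{t-t_k}f_i\|^2-\|P_{t-t_{k-1}}f_i\|^2.
$$
The sum of these variances over $k$ is at most $\|f_i\|^2$. Their maximum tends to zero as $N\to\infty$, because $s\mapsto\|P_sf_i\|^2$ is uniformly continuous on $[0,t]$. Hence $\sum_{k,i}\sigma_{k,i}^3\to0$.

Given $\mathcal F_{t_{k-1}}$, the variable $D_k$ has mean zero and, by hypothesis, a constant variance $\sigma_k^2$. Its conditional third absolute moment is at most $C\sum_i\sigma_{k,i}^3$, with $C$ independent of $k$ and $N$. The same bound holds for $\sigma_k^3$. Taylor's formula gives
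$$
\Big|\mathbb E[e^{\mathrm iaD_k}\mid\mathcal F_{t_{k-1}}]-e^{-a^2\sigma_k^2/2}\Big|\le C'|a|^3\sum_i\sigma_{k,i}^3.
$$
We have $\sum_kD_k=f(\theta_t)-P_tf(\theta_0)$ and $\sum_k\sigma_k^2=v_t(f)$. Conditioning successively on $\mathcal F_{t_{N-1}},\dots,\mathcal F_0$ therefore yields
$$
\Big|\mathbb E\big[e^{\mathrm ia(f(\theta_t)-P_tf(\theta_0))}\mid\mathcal F_0\big]-e^{-a^2v_t(f)/2}\Big|\le C'|a|^3\sum_{k,i}\sigma_{k,i}^3.
$$
Letting $N\to\infty$ gives (3.1). ∎

**Theorem 4.5.** *For a reversible model, the following are equivalent.*

1. *$Z$ is four-point Gaussian.*
2. *$Z_0$ is Gaussian and (4.2) holds.*
3. *The family $\{f(\theta_t):f\in\mathcal V,\ t\in\mathbb T\}$ is jointly Gaussian.*

*In this case $Z$ is a Gaussian process and $\mathcal V\subset\mathcal G$. If $\varphi_k\in\mathcal V$ are orthonormal and $P_t\varphi_k=e^{-\lambda_kt}\varphi_k$ with $\lambda_k>0$, then the $\varphi_k(\theta_t)$ are independent stationary OU processes with rates $\lambda_k$.*

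*Proof.* The implications 3 ⇒ 1 ⇒ 2 are immediate. Assume condition 2.

*Step 1: $\mathcal V\subset\mathcal G$.* Let $\mathcal V_1$ be the closed span of the $P_jH^i$ with $j\ge1$. By (R2), $P_tg\to g$ as $t\downarrow0$ for every $g\in\mathcal V_1$. If $f$ and $f'$ are two of the generators of $\mathcal V_1$, then Lemma 4.3 gives $P_s(f\pm f')\in\mathcal G$ for all $s\ge0$. By polarization, the covariance hypothesis of Lemma 4.4 holds. Since $\mathcal G$ is closed, $\mathcal V_1\subset\mathcal G$.

A general element of $\mathcal V$ has the form $f=h+g$, with $h=b\cdot H\in\mathcal G$ and $g\in\mathcal V_1$. As $\varepsilon\downarrow0$, we have $g(\theta_\varepsilon)-g(\theta_0)\to0$ in mean square. Hence
$$
P_\varepsilon e^{\mathrm iaf}-\exp\big(\mathrm ia(g+P_\varepsilon h)-\tfrac12a^2v_\varepsilon(h)\big)\to0\quad\text{in }L^2(\mu).
$$
By (R2), $g+P_\varepsilon h\in\mathcal V_1$. Applying $P_{t-\varepsilon}$ therefore gives
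$$
P_te^{\mathrm iaf}=\lim_{\varepsilon\downarrow0}\exp\big(\mathrm ia(P_{t-\varepsilon}g+P_th)-\tfrac12a^2w_\varepsilon\big),
$$
where the constants $w_\varepsilon=v_\varepsilon(h)+v_{t-\varepsilon}(g+P_\varepsilon h)$ are bounded. Along a subsequence they converge to some $w$. The conditional law of $f(\theta_t)$ is then $\mathcal N(P_tf(\theta_0),w)$. Necessarily $w=v_t(f)$, so $f\in\mathcal G$.

*Step 2: each $f\in\mathcal V$ is Gaussian under $\mu$.* Let $\Pi$ be the orthogonal projection onto $\ker(I-P_1)$, so that $P_tf\to\Pi f$ as $t\to\infty$. Integrating (3.1) and passing to the limit gives
$$
\mathbb E_\mu e^{\mathrm iaf}=e^{-a^2(\|f\|^2-\|\Pi f\|^2)/2}\;\mathbb E_\mu e^{\mathrm ia\Pi f}.
$$
Thus $f\in\mathcal V$ is Gaussian if and only if $\Pi f$ is. Since $\Pi P_j=\Pi$, we have $\Pi f=\Pi(b\cdot H)$ for some $b\in\mathbb R^m$. The function $b\cdot H$ is Gaussian by assumption, and hence so is $f$.

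*Step 3: joint laws.* Let $t_1<\dots<t_n$ and $f_1,\dots,f_n\in\mathcal V$. By Step 1, $f_n(\theta_{t_n})$ is the sum of $P_{t_n-t_{n-1}}f_n(\theta_{t_{n-1}})$ and a Gaussian variable independent of $\mathcal F_{t_{n-1}}$. The function $f_{n-1}+P_{t_n-t_{n-1}}f_n$ again lies in $\mathcal V$. Induction on $n$, starting from Step 2, shows that $\sum_kf_k(\theta_{t_k})$ is Gaussian. This proves condition 3.

The last assertion follows because $\mathbb E[\varphi_j(\theta_s)\varphi_k(\theta_t)]=\delta_{jk}e^{-\lambda_k|t-s|}$. ∎

### 4.3 Exact Rigidity for Langevin Diffusions

For a single Langevin model, Euclidean geometry gives a stronger conclusion from a weaker hypothesis.

**Theorem 4.6.** *Consider a Langevin model in which each scalar increment $Z_j^i-Z_0^i$, $j=1,2,\dots$, is Gaussian. Then $r=\dim\mathcal V\le d$. After a rigid motion of $\mathbb R^d$, the map $H$ is a linear function of $(w_1,\dots,w_r)$, and*
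$$
U(w)=\frac12\sum_{k=1}^r\alpha_kw_k^2+U_0(w_{r+1},\dots,w_d)\qquad\text{with }\alpha_k>0.
$$

*Proof.* By Lemma 4.2, $f=H^i\in\mathcal G$. By interior parabolic regularity, $u=P_tf$ and $P_te^{\mathrm if}$ are classical solutions of $\partial_t=\mathscr L$ for $t>0$. Substituting $P_te^{\mathrm if}=\exp(\mathrm iu-v_t(f)/2)$ into this equation gives
$$
|\nabla u|^2=\tfrac12\partial_tv_t(f).
$$
Thus, for fixed $t$, the norm $|\nabla u|$ equals a constant $c$.

We recall why this forces $u$ to be affine. Suppose $c>0$. Since $\nabla^2u\,\nabla u=0$, the gradient lines are straight. Hence $u(w+se)=u(w)+cs$ for all $s\in\mathbb R$, where $e=\nabla u(w)/c$. As $u$ is $c$-Lipschitz,
$$
|u(y)-u(w)-cs|\le c\,|y-w-se|.
$$
Letting $s\to+\infty$ and $s\to-\infty$ gives $u(y)=u(w)+c\,e\cdot(y-w)$.

The affine functions in $L^2(\mu)$ form a closed subspace, and $P_tH^i\to H^i$ as $t\downarrow0$. Hence $\mathcal V$ consists of centered affine functions. Being finite dimensional and invariant, it has an orthonormal basis with $\mathscr L\psi_k=-\alpha_k\psi_k$ and $\alpha_k>0$. The gradients of the $\psi_k$ are constant, and
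$$
\nabla\psi_j\cdot\nabla\psi_k=-\langle\psi_j,\mathscr L\psi_k\rangle=\alpha_k\delta_{jk}.
$$
Therefore $r\le d$, and after a rigid motion $\psi_k=\sqrt{\alpha_k}\,w_k$. The eigenvalue equation now reads $\partial_kU=\alpha_kw_k$, which gives the stated form of $U$. ∎

### 4.4 Robustness of the Four-Point Criterion

**Theorem 4.7.** *Let $(\theta^n,H^n)$ be reversible models with time set $\mathbb R$, a common observation dimension $m$, and $\sup_n\mathbb E|Z_0^n|^2<\infty$. Suppose that $(Z^n_{t_1},\dots,Z^n_{t_4})$ converges in law to a Gaussian vector for all integers $t_1,\dots,t_4$.*

*Then there is a matrix-valued measure $\rho$ on $[0,1]$ whose $j$-th moment is the cross-covariance in the limit law of $(Z_0^n,Z_j^n)$. For all real $F_1,\dots,F_p\in C[0,1]$ and all $t_1,\dots,t_p\in\mathbb R$, the vector*
$$
\big(\,[F_k(P_1^n)H^n](\theta^n_{t_k})\,\big)_{k\le p} \tag{4.3}
$$
*converges in law to the centered Gaussian vector with covariance blocks*
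$$
\int_{[0,1]}F_k(q)F_l(q)\,q^{|t_k-t_l|}\,\rho(dq),\qquad q^0:=1.
$$
*In particular, all finite-dimensional laws of $Z^n$ are asymptotically Gaussian.*

*Proof.* We construct a limiting reversible model and apply Theorem 4.5 to it. Let $\mathbb T$ be the $\mathbb Q$-span of $1,t_1,\dots,t_p$.

Let $\mathcal W$ be the countable set of formal expressions generated from symbols $\mathsf e_b$, $b\in\mathbb Q^m$, by taking products and applying symbols $\mathsf P_t$, $0<t\in\mathbb T$. In the $n$-th model, read $\mathsf e_b$ as $e^{\mathrm ib\cdot H^n}$ and $\mathsf P_t$ as $P^n_t$. Each $u\in\mathcal W$ then defines a function $u^n$ with values in the closed unit disc $\mathbb D$. Replacing every $b$ by $-b$ gives an expression $\bar u$ for its complex conjugate. Put
$$
X_t^n=\big(Z_t^n,\ (u^n(\theta_t^n))_{u\in\mathcal W}\big)\in\mathbb R^m\times\mathbb D^{\mathcal W},\qquad t\in\mathbb T.
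$$

The laws of these processes are tight in the product topology. Let $X_t=(Z_t,(X_t^u)_u)$ be a subsequential limit. It is stationary, and its law is invariant under time reversal. The following relations define closed sets, so they hold almost surely:
$$
X_t^{\mathsf e_b}=e^{\mathrm ib\cdot Z_t},\qquad X_t^{uu'}=X_t^uX_t^{u'},\qquad X_t^{\bar u}=\overline{X_t^u}.
$$
If $\Phi$ is a bounded continuous function of the path up to time $s$, then the Markov property of $\theta^n$ gives, in the limit,
$$
\mathbb E[\Phi\,X^u_{s+t}]=\mathbb E[\Phi\,X_s^{\mathsf P_tu}]. \tag{4.4}
$$
The variables $X^u_{s+t}$ include the constant $1$, are closed under products and conjugation, and generate $\sigma(X_{s+t})$ up to null sets. By (4.4) and the monotone class theorem, $X$ is Markov. Let $P_t$ be its semigroup and $H$ the projection onto $\mathbb R^m$. Then $(X,H)$ is a reversible model whose observation process is four-point Gaussian.

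Next we identify the limit of (4.3). For rational $\delta>0$, the functions $H^{n,i}$ and $\delta^{-1}\sin(\delta H^{n,i})$ differ in $L^1$ by at most $\delta\|H^{n,i}\|^2/2$. The same bound holds after applying $P_j^n$, and the analogous bound holds in the limiting model. The variable $[P_j^n\sin(\delta H^{n,i})](\theta^n_t)$ is the imaginary part of a coordinate of $X^n_t$. By (4.4), the corresponding limit is $[P_j\sin(\delta H^i)](X_t)$.

Letting $\delta\downarrow0$ shows that (4.3) converges in law to $([F_k(P_1)H](X_{t_k}))_k$ when the $F_k$ are polynomials. Uniform approximation on $[0,1]$ extends this to continuous $F_k$, because the resulting $L^2$ errors are small uniformly in $n$.

By Theorem 4.5 the limit is Gaussian. It has the stated covariance, where $\rho$ is the spectral measure of $H$ for $P_1$. The moments of $\rho$ are as stated and determine it. The limit therefore does not depend on the subsequence. ∎

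## 5 Sharpness of the Four-Point Criterion

### 5.1 Resonant Models

**Theorem 5.1.** *Let $(\mathbf H,\Lambda)$ be observable, and let $\xi$ be the stationary OU process in (1.2).*

*(a) Suppose the pair is not resonant. Then every reversible model with $(Z_0,Z_j)\overset d=(\mathbf H\xi_0,\mathbf H\xi_j)$ for all integers $j\ge0$ satisfies $Z\overset d=\mathbf H\xi$.*

*(b) Suppose the pair is resonant. Then there is a reversible elliptic diffusion on $\mathbb R^\ell\times\mathbb S^1$ with a smooth observable $Z$ that has the three-point laws of $\mathbf H\xi$ at all real times, but is not four-point Gaussian.*

*Proof.* (a) We have $\langle H^i,P_jH^{i'}\rangle=(\mathbf He^{-\Lambda j}\mathbf H^\top)_{ii'}$. Hence the map $P_j(b\cdot H)\mapsto e^{-\Lambda j}\mathbf H^\top b$ extends to a linear isometry from $\mathcal V$ to $\mathbb R^\ell$. It is onto by observability, and it carries $P_1$ to $e^{-\Lambda}$. The preimages of the standard basis form a vector $\varphi$ of orthonormal eigenfunctions with $H=\mathbf H\varphi$.

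By Lemma 4.2, each function $P_s(b\cdot H)=b^\top\mathbf He^{-\Lambda s}\varphi$ lies in $\mathcal G$, so its conditional variance is constant. Let $S_t(w)$ be the matrix $\operatorname{Cov}(\varphi(\theta_t)\mid\theta_0=w)$ minus its $\mu$-average. Using rational $b$ and $s$ and then continuity, we see that $S_t(w)$ satisfies (3.2) for almost every $w$. Since the pair is not resonant, $S_t=0$.

Lemma 4.4, applied to a basis of $\mathcal V$ chosen among the $P_jH^i$, now gives $\mathcal V\subset\mathcal G$. Steps 2 and 3 in the proof of Theorem 4.5 show that $Z$ is Gaussian. Its covariance is that of $\mathbf H\xi$.

(b) Let $S\ne0$ satisfy (3.2), and fix $\kappa>0$ and $\delta\in(0,1)$. For $x\in\mathbb R^\ell$ and $z\in\mathbb R/2\pi\mathbb Z$, put
$$
\mathbf C(x,z)=\begin{pmatrix}\Lambda+(\cos z)S&(\sin z)Sx\\(\sin z)x^\top S&\kappa+|x|^2\end{pmatrix},\qquad Lf=e^{|x|^2/2}\operatorname{div}\big(e^{-|x|^2/2}\,\mathbf C\nabla f\big).
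$$
For $(u,\zeta)\in\mathbb R^\ell\times\mathbb R$, we have $2|\zeta\,u^\top Sx|\le\|S\|^2|u|^2+|x|^2\zeta^2$, where $\|S\|$ is the operator norm. After scaling $S$ down, it follows that
$$
\mathbf C\ge(1-\delta)\operatorname{diag}(\Lambda,\kappa). \tag{5.1}
$$
The off-diagonal block is chosen so that
$$
Lx=-(\Lambda+(\cos z)S)x+(\cos z)Sx=-\Lambda x.
$$
The function $L|x|^2$ is bounded above, so the diffusion $\theta_t=(x_t,z_t)$ generated by $L$ does not explode. It is reversible with respect to the product $\mu$ of the standard Gaussian and uniform laws. We run it in stationarity and set $Z_t=\mathbf Hx_t$.

We have $dx_t=-\Lambda x_t\,dt+dM_t$, where $M$ is a continuous martingale with $d\langle M\rangle_t=2(\Lambda+(\cos z_t)S)\,dt$. Thus
$$
Z_t=\mathbf He^{-\Lambda t}x_0+\int_0^t\mathbf He^{-\Lambda(t-s)}\,dM_s.
$$
By (3.2), the matrix bracket of this integral does not involve $S$ and is deterministic. By Lévy's characterization, the integral is Gaussian and independent of $\theta_0$, with the same covariance as in the OU model. Since $x_0\overset d=\xi_0$, property (R1) gives
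$$
(Z_{-s},Z_0,Z_t)\overset d=(\mathbf H\xi_{-s},\mathbf H\xi_0,\mathbf H\xi_t)\qquad\text{for all }s,t\ge0.
$$

By observability, $\mathcal V$ is spanned by the coordinates of $x$. If $Z$ were four-point Gaussian, Theorem 4.5 would give $x\overset d=\xi$, and hence $\langle M\rangle_t=2\Lambda t$. Then $\cos z_t$ would vanish for almost every $t$. This is impossible, because $z_t$ is uniformly distributed. ∎

### 5.2 Langevin Diffusions in Three Dimensions

By Theorem 4.6, the process just constructed is not the observation process of any Langevin model. It is nevertheless a limit of such processes.

**Theorem 5.2.** *There are Langevin models on $\mathbb R^3$, with smooth potentials that are quadratic outside compact sets, having the following properties.*

1. *$(\lambda_1^n,\lambda_2^n,\lambda_3^n)\to(3,4,5)$ and $\liminf_n\lambda_4^n>5$.*
2. *$H^n=\varphi_1^n+\varphi_2^n+\varphi_3^n$ is the sum of the first three diffusion coordinates.*
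3. *All three-point laws of $Z^n$ converge to those of the Gaussian model in Example 3.3.*
4. *Some four-point law of $Z^n$ at integer times has a non-Gaussian limit.*

*Proof.* Apply the construction in Theorem 5.1(b) to Example 3.3, with $\kappa=6$ and $\delta=1/10$. If $\mathbf C$ is replaced by $\operatorname{diag}(3,4,5,6)$, then $-L$ has compact resolvent, and its eigenvalues begin $0,3,4,5,6$. By (5.1) and the min–max principle, the actual operator $-L$ also has compact resolvent, and its fourth nonzero eigenvalue is at least $5.4$.

The coordinates $x_1,x_2,x_3$ are eigenfunctions with eigenvalues $3,4,5$. They are therefore the first three nonconstant eigenfunctions, and their eigenvalues are simple. Proposition A.1 provides Langevin diffusions whose eigenvalues converge to those of $-L$. After a choice of signs, their first three diffusion coordinates converge to $(x_t)$ in finite-dimensional laws. Theorem 5.1(b) gives the last two claims. ∎

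### 5.3 The Role of Continuous Time

The hypothesis of Theorem 4.5 involves only integer times. It is nevertheless essential that the hidden process also evolves reversibly between them.

**Proposition 5.3.** *For every $k\ge1$, there is a stationary reversible Markov chain $(\theta_j)_{j\in\mathbb Z}$ on $\mathbb R^{2k+1}$ with a scalar linear observable that is $k$-point Gaussian but not Gaussian.*

*Proof.* Put $\ell=2k+1$, $\Lambda=\operatorname{diag}(1,\dots,\ell)$, $D=e^{-\Lambda}$ and $h=(1,\dots,1)^\top$. Let $\Sigma$ be the set of linear combinations of at most $k$ of the vectors $D^jh$, $j\ge0$. The Hankel matrix $(u_{a+b+1})_{a,b=0}^k$ has rank one when $u=D^jh$. Its determinant $Q(u)$ is therefore a nonzero homogeneous polynomial that vanishes on $\Sigma$.

Choose a real nonzero $\chi\in C_c^\infty(\mathbb R^\ell)$ and set $g=Q(\partial)\chi$. Then $g\ne0$, and $\hat g$ vanishes on $\Sigma$, in particular at the origin. Let $q$ be the density of $(\xi_0,\xi_1)$. For small $\varepsilon>0$,
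$$
\tilde q(x,y)=q(x,y)+\varepsilon g(x)g(y)
$$
is a symmetric probability density with standard Gaussian marginals. Let $\theta$ be the stationary chain for which $(\theta_0,\theta_1)$ has density $\tilde q$, and let $Z_j=h\cdot\theta_j$.

For $u\in\Sigma$, the perturbation has no effect on the conditional characteristic function:
$$
\mathbb E[e^{\mathrm iu\cdot\theta_1}\mid\theta_0]=\exp\big(\mathrm iDu\cdot\theta_0-\tfrac12(|u|^2-|Du|^2)\big). \tag{5.2}
$$
When the characteristic function of $k$ observations is computed by conditioning backwards in time, only vectors $u\in\Sigma$ occur. Hence $Z$ has the $k$-point laws of $h\cdot\xi$.

Suppose that $Z$ is Gaussian. Consider finite sums $A=\sum_{j\ge0}c_jZ_{1+j}$ and $A'=\sum_{j\ge0}c_j'Z_{-j}$. Apply Lemma 4.1 to $A$ and its reflection about time $1$, and to $A'$ and its reflection about time $0$. With the conditional means given by (5.2), we obtain
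$$
A=u\cdot\theta_1+N,\qquad A'=u'\cdot\theta_0+N',\qquad u=\sum_jc_jD^jh,\quad u'=\sum_jc_j'D^jh.
$$
Here $N$ and $N'$ are independent Gaussian variables, jointly independent of $(\theta_0,\theta_1)$. Thus $u\cdot\theta_1+u'\cdot\theta_0$ is Gaussian. The vectors $D^jh$ span $\mathbb R^\ell$, so $\tilde q$ is a Gaussian density. But it agrees with $q$ outside a compact set and differs from $q$ inside that set, a contradiction. ∎

**Remark 5.4.** Reversibility cannot be dropped either. Let $V$ be uniform on $[0,1)$ and independent of the chain above. Then $(\theta_{\lfloor t+V\rfloor},\ t+V\bmod1)$ is a stationary Markov process in continuous time, and it produces the same observations at integer times.

## 6 Application to the Diffusion Kalman Filter

Consider a sequence of Langevin models with a common observation dimension and arbitrary latent dimensions $d_n$. Let $\varphi^n$ be the vector of the first $\ell$ diffusion coordinates, and let $\Lambda^n$ be the diagonal matrix of their rates. Write
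$$
H^n=\mathbf H^n\varphi^n+R^n,\qquad\mathbf H^n_{ik}=\langle H^{n,i},\varphi_k^n\rangle.
$$
The matrix $\mathbf H^n$ is the population version of the lifting operator of Baker et al. (2025), and $R^n$ is the truncation error.

**Theorem 6.1.** *Suppose that $(\mathbf H^n,\Lambda^n)$ converges to an observable pair $(\mathbf H,\Lambda)$, that $\liminf_n\lambda^n_{\ell+1}>\lambda_\ell$, and that the variables $|Z_0^n|^2$ are uniformly integrable. Then the following are equivalent.*

1. *All four-point laws of $Z^n$ at integer times converge to Gaussian laws.*
2. *The process $(\varphi^n(\theta_t^n),R^n(\theta_t^n))$ converges in finite-dimensional laws to $(\xi_t,\eta_t)$, where $\xi$ is the stationary OU process in (1.2) and $\eta$ is an independent stationary Gaussian process.*

*The equivalence fails if "four" is replaced by "three".*

*Proof.* Condition 2 clearly implies condition 1. Assume condition 1, and choose $\lambda'$ with $\lambda_\ell<\lambda'<\liminf_n\lambda^n_{\ell+1}$.

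For each distinct rate $\lambda$ of $\Lambda$, choose $F_\lambda\in C[0,1]$ equal to one near $e^{-\lambda}$. Take the supports disjoint from each other and from $[0,e^{-\lambda'}]$. For large $n$,
$$
F_\lambda(P_1^n)H^n=\mathbf H^n_\lambda\varphi^n_\lambda,\qquad\Big(1-\sum_\lambda F_\lambda\Big)(P_1^n)H^n=R^n,
$$
where the subscript $\lambda$ selects the indices whose limiting rate is $\lambda$. By observability, the matrices $\mathbf H^n_\lambda$ have convergent left inverses. Theorem 4.7 therefore shows that $(\varphi^n(\theta^n_t),R^n(\theta^n_t))$ converges to a centered Gaussian process.

By uniform integrability, the moments of the spectral measure of $H^n$ converge to those of $\rho$. These measures thus converge weakly, and the covariance of the limit is the limit of the covariances. The covariance of $\varphi^n(\theta^n_t)$ is $e^{-\Lambda^n|t-s|}$, and its cross-covariance with $R^n(\theta^n_t)$ is zero. This proves condition 2. The last assertion follows from Theorem 5.2. ∎

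**Remark 6.2.** Mean reversion alone does not yield condition 2. Baker et al. (2025, Subsection 4.3) couple $\varphi_k(\theta_t)$ with an OU process $\xi^k$ of volatility $\sqrt2\gamma_k$ driven by the same Brownian motion. For stationary $\theta$, Itô's isometry gives
$$
\lim_{t\to\infty}\mathbb E\big(\varphi_k(\theta_t)-\xi_t^k\big)^2=\lambda_k^{-1}\,\mathbb E_\mu\big(|\nabla\varphi_k|-\gamma_k\big)^2.
$$
For $U(w)=w^2/2$ and $\varphi_2=(w^2-1)/\sqrt2$, this is at least $1-2/\pi$ for every choice of $\gamma_2$. The error bound stated there tends to zero as $t\to\infty$, so it needs a non-decaying term.

## 7 Conclusions

For a reversible hidden process in continuous time, the four-point laws of the observations decide whether the hidden factors are linear-Gaussian. The criterion survives weak limits without any control of the hidden model. The number four cannot be lowered, even for sequences of Langevin diffusions in $\mathbb R^3$ whose scalar observation loads only on the first three diffusion coordinates.

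Our results concern population laws, and the robustness theorem is qualitative. We obtain neither a rate of convergence nor a finite-sample test. The remainder $\eta$ in Theorem 6.1 also need not be white. Since it is Gaussian, its whiteness is a further condition on covariances alone.

## Appendix A: Approximation by Langevin Diffusions

**Proposition A.1.** *Let $\theta$ satisfy Assumption 1 with $\mathbb T=\mathbb R$, on a Polish space with $L^2(\mu)$ infinite dimensional. Suppose that $P_t=e^{tL}$, where $-L$ has compact resolvent and eigenvalues $0=\lambda_0<\lambda_1\le\cdots$.*

*Then there are smooth potentials $U_n$ on $\mathbb R^3$, each equal to a constant plus a positive multiple of $|w|^2$ outside a compact set, with the following properties. For every $j$, we have $\lambda_j^n\to\lambda_j$. For suitable orthonormal eigenbases and every $\ell$, the process $(\varphi_1^n,\dots,\varphi_\ell^n)(\theta_t^n)$ converges in finite-dimensional laws to $(\varphi_1,\dots,\varphi_\ell)(\theta_t)$.*

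*Proof.* *Step 1: realizing a bipartite network.* Consider vertices $(i,\pm)$, $1\le i\le N$, with positive masses $\pi_{i,\pm}$ that sum to one. Equip them with the form
$$
\mathcal E(u)=\sum_{i,j}c_{ij}(u_i^--u_j^+)^2,\qquad c_{ij}\ge0.
$$
Let $\nu_0\le\dots\le\nu_{2N-1}$ be its eigenvalues in $L^2(\pi)$. With $I_i=(2i,2i+1)$ and $I=(0,2N+2)$, define the boxes
$$
W_{i,-}=I_i\times I\times(-1,0),\qquad W_{j,+}=I\times I_j\times(1,2),\qquad T_{ij}=I_i\times I_j\times(-1,2).
$$
We omit $T_{ij}$ when $c_{ij}=0$.

For a box $B$, let $\chi_B$ be the probability density on $B$ that is a product of affinely rescaled copies of $\exp(-1/(s(1-s)))$, $0<s<1$. Extended by zero, it is smooth. It is uniformly log-concave on $B$, so it satisfies a Poincaré inequality (Brascamp and Lieb, 1976). Let $\beta$ be the third marginal density of $\chi_{T_{ij}}$, put $r=\int_0^1ds/\beta(s)$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^3$. Set
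$$
p_\varepsilon=\sum_a\pi_a\chi_{W_a}+\varepsilon r\sum_{i,j}c_{ij}\chi_{T_{ij}}+\varepsilon^2\gamma,\qquad\mathcal E_\varepsilon(f)=\frac1\varepsilon\int|\nabla f|^2p_\varepsilon.
$$
The total mass of $p_\varepsilon$ tends to one. After a dilation, the eigenproblem for $\mathcal E_\varepsilon$ in $L^2(p_\varepsilon)$ is that of the Langevin generator with potential $U_\varepsilon(w)=-\log p_\varepsilon(w/\sqrt\varepsilon)$. This potential has the required form. Denote the eigenvalues by $\lambda_k^\varepsilon$.

For an upper bound, let $\sigma(s)=r^{-1}\int_0^sdv/\beta(v)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Given $u$ on the network, choose bounded piecewise linear functions $a^\pm$, depending linearly on $u$, that equal $u_i^\pm$ on $I_i$. The function
$$
f(y)=(1-\sigma(y_3))\,a^-(y_1)+\sigma(y_3)\,a^+(y_2)
$$
equals $u_i^\pm$ on $W_{i,\pm}$, and on $T_{ij}$ it depends only on $y_3$. Hence $\mathcal E_\varepsilon(f)\to\mathcal E(u)$ and $\int f^2p_\varepsilon\to\|u\|^2_{L^2(\pi)}$. The min–max principle gives $\limsup\lambda_k^\varepsilon\le\nu_k$ for $k<2N$.

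For a lower bound, let $f^\varepsilon$ be a normalized eigenfunction of fixed index $k<2N$. Its energy is bounded, so
$$
\int|\nabla f^\varepsilon|^2\chi_{W_a}=O(\varepsilon),\qquad\int|\nabla f^\varepsilon|^2\chi_{T_{ij}}=O(1),\qquad\int|\nabla f^\varepsilon|^2\gamma=O(1/\varepsilon).
$$
By the Poincaré inequality, along a subsequence $f^\varepsilon$ converges in each $L^2(\chi_{W_{i,\pm}})$ to a constant $u_i^\pm$. Its variances under $\chi_{T_{ij}}$ and $\gamma$ are $O(1)$ and $O(1/\varepsilon)$, respectively. It is also bounded in $L^2$ on compact subsets of the boxes $W_a$, and each of these densities charges such a subset. Therefore
$$
\int(f^\varepsilon)^2\chi_{T_{ij}}=O(1),\qquad\int(f^\varepsilon)^2\gamma=O(1/\varepsilon).
$$
The last two terms of $p_\varepsilon$ thus contribute $O(\varepsilon)$ to the squared norm. Consequently, the limits $u^{(k)}$ of orthonormal eigenfunctions are orthonormal in $L^2(\pi)$.

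A weak limit $f$ of $f^\varepsilon$ in $H^1_{\mathrm{loc}}(T_{ij})$ equals $u_i^-$ for $y_3<0$ and $u_j^+$ for $y_3>1$. The Cauchy–Schwarz inequality on vertical lines gives
$$
(u_j^+-u_i^-)^2\le r\int|\nabla f|^2\chi_{T_{ij}}.
$$
By lower semicontinuity, $\mathcal E(u^{(k)})\le\liminf\lambda_k^\varepsilon\le\nu_k$. Induction on $k$, using the variational characterization of $\nu_k$, shows that $(u^{(k)})$ is an eigenbasis of the network and that $\lambda_k^\varepsilon\to\nu_k$. Along the same subsequence, the joint stationary law of the first $2N$ eigenfunctions converges to that of $(u^{(k)})$.

*Step 2: choosing the networks.* Let $\tau=1/n$. Since $P_\tau$ is compact, there is a finite partition $(E_i)$ into sets of positive measure whose conditional expectation operator $\mathsf E$ satisfies
$$
\|K-P_\tau\|\le\tau/n,\qquad K=\mathsf EP_\tau\mathsf E.
$$
Define a network by
$$
\pi_{i,\pm}=\tfrac12\mu(E_i),\qquad c_{ij}=\frac1{2\tau}\,\mathbb P(\theta_0\in E_i,\ \theta_\tau\in E_j).
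$$
On vectors with $u^+=u^-$, its operator is $(I-K)/\tau$ restricted to the range of $\mathsf E$. On vectors with $u^+=-u^-$, it is $(I+K)/\tau\ge1/\tau$. By the min–max principle, its $j$-th eigenvalue $\nu_j^n$ tends to $\lambda_j$.

Take the eigenbasis supplied by Step 1. For fixed $j$ and large $n$, its $j$-th element satisfies $u^+=u^-$. It thus defines a unit vector $\psi_j^n\in L^2(\mu)$ with
$$
\big\|\big(\tau^{-1}(I-P_\tau)-\nu_j^n\big)\psi_j^n\big\|\le1/n.
$$
The function $\lambda\mapsto(1-e^{-\tau\lambda})/\tau$ is increasing and tends to $\lambda$ as $\tau\to0$. Hence the distance from $\psi_j^n$ to the eigenspace of $\lambda_j$ tends to zero. Along a diagonal subsequence, $\psi_j^n\to\varphi_j$ for every $j$, where $(\varphi_j)$ is an orthonormal eigenbasis.

Now choose $\varepsilon_n$ small enough in Step 1. We obtain potentials $U_n$ with $\lambda_j^n\to\lambda_j$ for every $j$. For every $J$, the stationary law of $(\varphi_j^n)_{j\le J}$ converges to that of $(\varphi_j)_{j\le J}$.

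*Step 3: dynamics.* Let $t_1<\dots<t_p$, and let $g_1,\dots,g_p$ be fixed bounded continuous functions of the first $\ell$ nonconstant eigenfunctions. Viewing them as multiplication operators, we have
$$
\mathbb E\prod_kg_k(\theta^n_{t_k})=\big\langle1,\ g_1P^n_{t_2-t_1}g_2\cdots P^n_{t_p-t_{p-1}}g_p1\big\rangle.
$$
Truncating $P^n_s$ to the eigenfunctions of index at most $J$ changes it by $e^{-s\lambda^n_{J+1}}$ in operator norm. The truncated expression is a polynomial in the numbers $e^{-s\lambda_j^n}$ and $\mathbb E_{\mu_n}[g_k\varphi_i^n\varphi_j^n]$, with $i,j\le J$.

These numbers converge to their counterparts for $\theta$. Indeed, each $\varphi_j^n$ converges in law to a variable with the same second moment, so the squares $(\varphi_j^n)^2$ are uniformly integrable. Letting $n\to\infty$ and then $J\to\infty$ completes the proof. ∎
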